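\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{{\sf K}}
\newcommand{\B}{{\sf B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\aud}{\mathrm{aud}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\fl}[1]{\widehat{#1}}
\renewcommand{\phi}{\varphi}
\renewenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Dynamic Logic of Trust-Based Beliefs\\ with Public Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Trust-Based Beliefs with Public Audits}
\institute{}
\maketitle

\begin{abstract}
Jiang, Naumov, and Zhang axiomatised trust-based beliefs under public announcements of the values of data, and left announcements of trustworthiness open. We extend their completeness theorem to public audits, which reveal which variables of a possibly infinite dataset are trustworthy. Four additional axioms give completeness, with finite countermodels, for finite sets of assumptions. They also give strong completeness for locally finite sets, which include all sets in the original language and all sets that use only finite datasets. Two infinitary rules give completeness for all countable sets. With countably infinitely many variables, compactness and countable compactness both fail, so restrictions of this kind are unavoidable. For explicitly listed finite datasets, satisfiability is 2EXPTIME-complete with audits and EXPTIME-complete without them.
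\end{abstract}

\section{Introduction}

\begin{quote}
{\sc Emergency Alert:} Ballistic missile threat inbound to Hawaii. Seek immediate shelter. This is not a drill.
\end{quote}

Phones across Hawaii displayed this message on the morning of January 13, 2018. There was no missile, and a correction followed 38 minutes later~\cite{fcc}. Let data variable $a$ be the output of the alert system. A resident had three possible worlds to consider, of which $w_2$ was the actual one.

\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
world & value of $a$ & missile & $a$ is trustworthy\\
\midrule
$w_1$ & silence & no & yes\\
$w_2$ & alert & no & no\\
$w_3$ & alert & yes & yes\\
\bottomrule
\end{tabular}
\end{center}

The first half of this story can be told in the logic of Jiang, Naumov, and Zhang~\cite{jnz25}. Their formula $\B^T_X\phi$ says that $\phi$ holds in every world that agrees with the current one on dataset $X$ and on all public data, and in which dataset $T$ is trustworthy. Knowledge $\K_X\phi$ is the case $T=\varnothing$. Their formula $[X]\phi$ says that $\phi$ holds once the values of $X$ are made public. In world $w_2$, the alert misleads everybody who trusts it:
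$$
[a]\B^a_\varnothing(\mbox{``a missile is coming''}).
$$

The second half is about a different kind of event. The residents already knew the value of $a$, and what they learnt from the correction was that $a$ was not trustworthy. We use the symbol $\fl a$ for the bit that records whether $a$ is trustworthy, and we call the announcement of this bit a {\em public audit} of $a$. The audit separates $w_2$ from $w_3$. Thus, in world $w_2$,
$$
[a][\fl a]\K_\varnothing(\mbox{``no missile is coming''})
\qquad\mbox{and}\qquad
[a][\fl a]\B^a_\varnothing\bot .
$$
The second formula says that one can no longer consistently trust the alert.

More generally, an audit $[\fl T]$ reveals which variables in dataset $T$ are trustworthy. As in~\cite{jnz25}, a dataset may be infinite, like the stream of all readings of a sensor. An audit of such a dataset has uncountably many possible outcomes. This paper determines the laws of audits and the cost of reasoning about them.

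\section{Related Literature}

Modality $\K_X$ comes from~\cite{gls15,bv21}, modality $[X]$ from~\cite{vgw17}, and modality $\B^T_X$ from the work of Jiang and Naumov~\cite{jn24}. The closest work to ours is~\cite{jnz25}. It proves strong completeness for the language with $\B^T_X$ and $[X]$, and it names announcements of trustworthiness as a topic for future research. It does not treat finite models or the satisfiability problem.

An audit of finitely many variables announces the answers to finitely many yes/no questions. Such events are studied by van Benthem and Minic\u{a}~\cite{vm12}. Baltag and Smets~\cite{bs26} axiomatise, and prove decidable, a logic of very general data exchanges. Their event models are finite. An audit of $n$ variables corresponds to an event model with $2^n$ events, and an infinite audit is outside their framework.

Modalities that keep a set of statements fixed are known as {\em ceteris paribus} modalities~\cite{vgr09,gls15}. Van Benthem, Girard, and Roy~\cite{vgr09} axiomatise them for finite sets by a case analysis on truth values, and our two Audit axioms adapt that idea. Seligman and Girard~\cite{sg11} stress the importance of infinite sets, and obtain a simple axiomatisation by relaxing the semantics. We keep the exact semantics for infinite sets, although in a different setting: our relations are equivalences, and the statements kept fixed concern trustworthiness.

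Several of our tools are borrowed. Infinitary rules that operate inside nested modalities go back to Goldblatt~\cite{g82}; see also~\cite{krv06}. Trees with labelled edges are used in~\cite{fhv92,jn24,jnz25}. Our finite models combine the copying of worlds~\cite{gp90} with additive secret sharing~\cite{bl88}, and our decision procedure is Pratt's elimination of types~\cite{p79}. Our lower bound encodes alternating machines in the manner used for the guarded fragment~\cite{g99}. EXPTIME-completeness is known for neighbouring static logics~\cite{hm92,vck22}. In logics with common knowledge, announcements of statements do not raise this complexity~\cite{l06}, while general event models raise it to 2EXPTIME~\cite{cs18}.

\section{Contribution and Outline}

Sections~\ref{model section} and~\ref{syntax section} add audits to the semantics of~\cite{jnz25}. Section~\ref{compactness section} shows that audits increase the expressive power. It also shows that, with countably infinitely many variables, they destroy compactness and even countable compactness. Section~\ref{axioms section} extends the system of~\cite{jnz25} by four axioms and two optional infinitary rules. We then prove the following completeness results for an arbitrary set of variables.
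\begin{enumerate}
\item The finitary system is strongly complete for {\em locally finite} sets of formulae (Theorem~\ref{completeness}). These include every set that uses only finite datasets and every set in the language of~\cite{jnz25}. This part extends the main theorem of~\cite{jnz25} and uses it in the proof.
\item For finite sets of assumptions, the same system is complete with respect to finite models, even if infinite datasets are audited (Theorem~\ref{completeness}).
\item With the infinitary rules, the system is complete for all countable sets of assumptions, again with no restriction on datasets (Theorem~\ref{infinitary completeness}).
\end{enumerate}
The main difficulty lies in infinite audits, whose outcomes cannot be listed in a formula. Finally, Section~\ref{complexity section} considers explicitly listed finite datasets. It shows that satisfiability is 2EXPTIME-complete. The logic of~\cite{jnz25} is EXPTIME-complete, and it remains so with announcements {\em that} a dataset is trustworthy.

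\section{Trustworthiness Model}\label{model section}

Let $V$ be any set of data variables, and let a nonempty set of atomic propositions be given. For each $t\in V$, we take a new symbol $\fl t$, called the {\em flag} of $t$. Put $\fl T=\{\fl t\mid t\in T\}$ and $V^+=V\cup\fl V$. For $X\subseteq V^+$, let $\aud(X)=\{t\in V\mid \fl t\in X\}$. We often omit braces around finite sets.

\begin{definition}\label{model}
A trustworthiness model $(W,\{\sim_x\}_{x\in V},\{\TT_w\}_{w\in W},\pi)$ consists of a set $W$ of worlds, equivalence relations $\sim_x$ on $W$, sets $\TT_w\subseteq V$ of trustworthy variables, and a set $\pi(p)\subseteq W\times\mathcal{P}(V^+)$ for every atomic proposition $p$.
\end{definition}

This is the definition from~\cite{jnz25}, except that atomic propositions may now depend on the announced flags as well as on the announced values. Flags need no extra structure. We let $w\sim_{\fl t}u$ if $t$ belongs to both or to neither of $\TT_w$ and $\TT_u$. For $X\subseteq V^+$, we let $w\sim_X u$ if $w\sim_z u$ for all $z\in X$.

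\section{Syntax and Semantics}\label{syntax section}

Language $\Phi$ has the grammar
$$
\phi::=p\mid\neg\phi\mid\phi\to\phi\mid\B^T_X\phi\mid[X]\phi,
$$
where $T\subseteq V$ and $X\subseteq V^+$. The flag-free formulae form the language of~\cite{jnz25}. The other connectives are the usual abbreviations, $\bot$ is $\neg(p_0\to p_0)$ for a fixed $p_0$, and $\K_X$ is $\B^\varnothing_X$.

\begin{definition}\label{sat}
For a world $w$ and a set $U\subseteq V^+$, the relation $w,U\Vdash\phi$ has the classical clauses for $\neg$ and $\to$, and
\begin{enumerate}
\item $w,U\Vdash p$ if $(w,U)\in\pi(p)$,
\item $w,U\Vdash\B^T_X\phi$ if $u,U\Vdash\phi$ whenever $w\sim_{X\cup U}u$ and $T\subseteq\TT_u$,
\item $w,U\Vdash[X]\phi$ if $w,U\cup X\Vdash\phi$.
\end{enumerate}
\end{definition}
We write $F\vDash\phi$ if, in every model, each pair $w,U$ that satisfies all formulae in $F$ also satisfies $\phi$. The following abbreviation is used throughout:
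$$
\tau_T:=\neg\B^T_{\fl T}\bot .
$$
It is equivalent to $[\fl T]\neg\B^T_\varnothing\bot$, which says that trust in $T$ survives an audit of $T$.

\begin{lemma}\label{tau}
$w,U\Vdash\tau_T$ iff $T\subseteq\TT_w$.
\end{lemma}
\begin{proof}
The left side says that $T\subseteq\TT_u$ for some $u\sim_{\fl T\cup U}w$. Any such $u$ has $\TT_u\cap T=\TT_w\cap T$, so $T\subseteq\TT_w$. For the converse, take $u=w$.
\end{proof}

An announcement of trustworthiness could also be understood as a truthful announcement {\em that} all of $T$ is trustworthy. This is an audit with a favourable outcome, so we define it by
$$
[!T]\phi:=\tau_T\to[\fl T]\phi .
$$
Let $\Phi^!$ be the flag-free language extended by the operators $[!T]$.

\section{Expressivity and Compactness}\label{compactness section}

\noindent{\bf Question:} {\em can audits be expressed in the flag-free language?}

They cannot. Take two worlds $w$ and $u$ with all relations $\sim_x$ total, all sets $\pi(p)$ empty, $\TT_w=\{t\}$, and $\TT_u=\varnothing$. By induction, $w$ and $u$ satisfy the same flag-free formulae under each $U\subseteq V$. Formula $\tau_t$ separates them.

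\smallskip
\noindent{\bf Question:} {\em can strong completeness hold for arbitrary sets of assumptions, as it does in the flag-free language?}

The next theorem shows that, in general, it cannot hold for any sound calculus whose derivations use only finitely many, or only countably many, assumptions.

\begin{theorem}\label{noncompact}
Let $V$ be countably infinite.
\begin{enumerate}
\item $\{\tau_t\mid t\in V\}\vDash\neg\B^V_\varnothing\bot$ and $\{\K_\varnothing\tau_t\mid t\in V\}\vDash\K_{\fl V}p\to\K_\varnothing p$. In both cases, no finite subset of the assumptions suffices.
\item There is an unsatisfiable set whose countable subsets are all satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
Both consequences in item~1 follow from Lemma~\ref{tau}. Given finitely many assumptions, choose a variable $s$ that they do not mention. The first consequence fails in a one-world model whose trustworthy set is $V\setminus\{s\}$. The second fails at $w$ in a two-world model where $\TT_w=V$, $\TT_u=V\setminus\{s\}$, and $p$ holds only at $w$.

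For item~2, consider the set
$$
\{\K_\varnothing\neg\tau_T\mid T\subseteq V\mbox{ infinite}\}\cup\{\neg\K_\varnothing\neg p\}\cup\{\tau_t\vee\K_\varnothing(p\to\tau_t)\mid t\in V\}.
$$
If it holds at $w,U$, then $p$ holds at some $u\sim_U w$, and $\TT_w\cup\TT_u=V$. One of $\TT_w$ and $\TT_u$ is then infinite, which contradicts the first part of the set. A countable subset mentions only countably many infinite datasets $T_1,T_2,\dots$. Choose $a_i,b_i\in T_i$ so that all chosen variables are distinct. Take two worlds with $\TT_w=\{a_1,a_2,\dots\}$ and $\TT_u=V\setminus\TT_w$, and let $p$ hold only at $u$. Neither set contains any $T_i$, so the subset holds at $w,\varnothing$.
\end{proof}

\section{Axioms}\label{axioms section}

Our system contains all propositional tautologies and the schemes below. The first nine are taken from~\cite{jnz25}, with subscripts and announced sets now ranging over subsets of $V^+$.
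\begin{enumerate}
\item Truth: $\K_X\phi\to\phi$,
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$, where $\Box$ is $\B^T_X$ or $[X]$,
\item Negative Introspection: $\neg\B^T_X\phi\to\K_X\neg\B^T_X\phi$,
\item Monotonicity: $\B^T_X\phi\to\B^{T'}_{X'}\phi$, where $T\subseteq T'$ and $X\subseteq X'$,
\item Trust: $\B^T_X(\B^T_Y\phi\to\phi)$,
\item Combination: $[X][Y]\phi\leftrightarrow[X\cup Y]\phi$,
\item Commutativity: $[Y]\B^T_X\phi\leftrightarrow\B^T_{X\cup Y}[Y]\phi$,
\item Duality: $\neg[X]\phi\leftrightarrow[X]\neg\phi$,
\item Empty Announcement: $[\varnothing]\phi\leftrightarrow\phi$,
\item Relativisation: $\B^T_X\phi\leftrightarrow\K_X(\tau_T\to\phi)$,
\item Union: $\tau_{S\cup T}\leftrightarrow(\tau_S\wedge\tau_T)$,
\item Positive Audit: $(\tau_T\wedge\K_{X\cup\fl T}\,\phi)\to\K_X(\tau_T\to\phi)$,
\item Negative Audit: $(\neg\tau_t\wedge\K_{X\cup\{\fl t\}}\phi)\to\K_X(\neg\tau_t\to\phi)$, where $t\in V$.
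\end{enumerate}
The last axiom is limited to single variables because a larger dataset can fail an audit in more than one way.

The {\em theorems} are obtained from the axioms by Modus Ponens and by Necessitation for $\B^T_X$ and $[X]$. We write $F\vdash\phi$ if $\phi$ follows from $F$ and the theorems by Modus Ponens alone. A set $F$ is {\em consistent} if $F\nvdash\bot$.

To state the infinitary rules, define {\em boxes} by the grammar
$$
\Pi::=\ast\mid\psi\to\Pi\mid\K_Y\Pi,
$$
where $\psi\in\Phi$ and $Y\subseteq V^+$. Formula $\Pi(\phi)$ is the result of putting $\phi$ in place of $\ast$. A box {\em preserves} a set $Z$ if $Z\subseteq Y$ for each $\K_Y$ that has $\ast$ in its scope. Given two boxes $\Lambda$ and $\Lambda'$, we write
$$
\psi\rightsquigarrow\chi\quad\mbox{for}\quad\Lambda(\neg\psi)\vee\Lambda'(\chi).
$$
Informally, if $\psi$ holds in some world reached by $\Lambda$, then $\chi$ holds in all worlds reached by $\Lambda'$. The Aggregation rule and the Agreement rule are
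$$
\dfrac{\Pi(\tau_t)\ \mbox{ for all }t\in T}{\Pi(\tau_T)}
\qquad
\dfrac{\Pi(\tau_t\rightsquigarrow\tau_t),\ \Pi(\neg\tau_t\rightsquigarrow\neg\tau_t)\ \mbox{ for all }t\in\aud(X)}{\Pi(\K_X\phi\rightsquigarrow\phi)},
$$
where, in the second rule, $\Lambda$ and $\Lambda'$ must preserve $X\cap V$. We write $F\vdash^\infty\phi$ if $\phi$ belongs to the least set that contains $F$ and the theorems and is closed under Modus Ponens and these two rules.

\begin{theorem}[strong soundness]\label{soundness}
If $F\vdash^\infty\phi$, and in particular if $F\vdash\phi$, then $F\vDash\phi$.
\end{theorem}
\begin{proof}
Together with the relations $\sim_{\fl t}$, each of our models is a model in the sense of~\cite{jnz25} over the set of variables $V^+$. Hence, axioms 1--9 are valid by~\cite[Theorem~1]{jnz25}. Axioms 10 and 11 are valid by Lemma~\ref{tau}. Axiom 12 is valid because any two worlds where $T$ is trustworthy are $\sim_{\fl T}$-related. Axiom 13 is valid because any two worlds where $t$ is untrustworthy are $\sim_{\fl t}$-related. Modus Ponens and Necessitation preserve validity.

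It remains to show that the infinitary rules preserve truth at a pair $w,U$. Fix $U$ and define sets of worlds $R_\Pi(w)$ recursively. Let $R_\ast(w)=\{w\}$. Let $R_{\psi\to\Pi}(w)$ be $R_\Pi(w)$ if $w,U\Vdash\psi$, and empty otherwise. Let $R_{\K_Y\Pi}(w)$ be the union of $R_\Pi(u)$ over all $u\sim_{Y\cup U}w$. Then $\Pi(\phi)$ holds at $w$ iff $\phi$ holds throughout $R_\Pi(w)$. The soundness of Aggregation now follows from Lemma~\ref{tau}.

For Agreement, take any $a\in R_\Pi(w)$, $u\in R_\Lambda(a)$, and $v\in R_{\Lambda'}(a)$. Both $u$ and $v$ are $\sim_{(X\cap V)\cup U}$-related to $a$, by the side condition. The premises give $\TT_u\cap\aud(X)=\TT_v\cap\aud(X)$. Thus, $u\sim_{X\cup U}v$. Therefore, if $\K_X\phi$ holds at $u$, then $\phi$ holds at $v$.
\end{proof}

By axioms 1--3, all modalities are normal and each $\K_X$ obeys the laws of S5. We use these facts, and the replacement of provable equivalents, without comment. Two lemmas are needed in both completeness proofs.

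\begin{lemma}\label{transparency}
If $T\subseteq\aud(X)$, then $\vdash\tau_T\to\K_X\tau_T$ and $\vdash\neg\tau_T\to\K_X\neg\tau_T$.
\end{lemma}
\begin{proof}
Formula $\tau_T\to\K_{\fl T}\tau_T$ is an instance of Negative Introspection, so Monotonicity gives the first claim. Next, $\neg\tau_T$ implies $\neg\K_X\tau_T$ by Truth, and hence $\K_X\neg\K_X\tau_T$. This implies $\K_X\neg\tau_T$ by the contrapositive of the first claim.
\end{proof}

For $U\subseteq V^+$, let the translation $\phi\mapsto\phi^U$ commute with $\neg$ and $\to$, and let
$$
p^U=[U]p,\qquad(\B^T_X\phi)^U=\B^T_{X\cup U}\phi^U,\qquad([X]\phi)^U=\phi^{U\cup X}.
$$
Formula $\phi^U$ is built from formulae of the form $[Y]p$ by $\neg$, $\to$, and belief modalities.

\begin{lemma}\label{static}
$\vdash[U]\phi\leftrightarrow\phi^U$. In particular, $\vdash\phi\leftrightarrow\phi^\varnothing$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Being normal and satisfying Duality, $[U]$ provably commutes with $\neg$ and $\to$. The modal cases are the Commutativity and Combination axioms. The second claim follows by Empty Announcement.
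\end{proof}

\section{Completeness of the Finitary System}\label{finitary section}

We first rewrite formulae so that flags can be treated as ordinary variables. We then build models of the rewritten formulae and convert them into trustworthiness models. The conversion rests on one observation: an infinite dataset can fail an audit in infinitely many ways, so the way in which it fails can carry any finite amount of information.

\subsection{Normal Forms}

Fix a family $\CC$ of pairwise disjoint subsets of $V$, called {\em cells}, each of which is a singleton or infinite. Let $A=\bigcup\CC$.

\begin{definition}\label{fits}
Family $\CC$ {\em fits} a formula if $\aud(X)$, for every subscript or announced set $X$ in it, and $T\cap A$, for every superscript $T$ in it, are unions of finitely many cells.
\end{definition}

A {\em letter} is a formula $[U]p$ or a formula $\tau_C$ with $C\in\CC$. A {\em normal formula} is built from letters by $\neg$, $\to$, and modalities $\B^T_X$ with $T\cap A=\varnothing$. When we speak of the subformulae or the modalities of a normal formula, we treat letters as indivisible. An empty conjunction stands for $[\varnothing]p_0\to[\varnothing]p_0$.

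Suppose that $\aud(X)$ is the union of a finite set $\CC_X$ of cells. For each {\em outcome} $O\subseteq\CC_X$, put
\begin{align*}
\beta_{X,O}&=\textstyle\bigwedge_{C\in O}\tau_C\wedge\bigwedge_{C\in\CC_X\setminus O}\neg\tau_C,\\
X_O&=(X\cap V)\cup\textstyle\bigcup\{\fl C\mid C\in\CC_X\setminus O\mbox{ and }C\mbox{ is infinite}\}.
\end{align*}
If $T\cap A$ is a union of finitely many cells, let $\sigma_T$ be the conjunction of the letters $\tau_C$ over these cells.

\begin{lemma}\label{expansion}
For such sets $X$ and $T$,
$$
\vdash\B^T_X\psi\leftrightarrow\bigwedge_{O\subseteq\CC_X}\Big(\beta_{X,O}\to\B^{T\setminus A}_{X_O}\big((\beta_{X,O}\wedge\sigma_T)\to\psi\big)\Big).
$$
\end{lemma}
\begin{proof}
Fix $O$ and write $\beta$ for $\beta_{X,O}$. We first show that, for every $\chi$,
\begin{equation}\label{case split}
\vdash\beta\to\big(\K_X\chi\leftrightarrow\K_{X_O}(\beta\to\chi)\big).
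\end{equation}
Set $X$ is obtained from $X_O$ by adding $\fl C$ for each $C\in O$ and for each singleton $C\in\CC_X\setminus O$. Assume $\beta$ and $\K_X\chi$. Remove these finitely many sets from the subscript one at a time, by the Positive and the Negative Audit axiom respectively. Each step adds a conjunct of $\beta$ as an antecedent under the modality. Hence, $\K_{X_O}(\beta\to\chi)$ follows. Conversely, $\K_{X_O}(\beta\to\chi)$ implies $\K_X(\beta\to\chi)$ by Monotonicity, and $\beta$ implies $\K_X\beta$ by Lemma~\ref{transparency}. This proves~(\ref{case split}).

Now let $\chi$ be $\tau_T\to\psi$. By Relativisation, $\K_X\chi$ is equivalent to $\B^T_X\psi$. By Union, $\tau_T$ is equivalent to $\tau_{T\setminus A}\wedge\sigma_T$. Thus, by Relativisation again, $\K_{X_O}(\beta\to\chi)$ is equivalent to $\B^{T\setminus A}_{X_O}((\beta\wedge\sigma_T)\to\psi)$. The lemma follows because the disjunction of all $\beta_{X,O}$ is a tautology.
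\end{proof}

If $\CC$ fits $\phi$, then it fits $\phi^\varnothing$, whose subscripts and announced sets are finite unions of those of $\phi$. Rewrite each belief modality of $\phi^\varnothing$ by Lemma~\ref{expansion}, from the inside out, and call the result $\phi^*$. It is a normal formula, and
\begin{equation}\label{normal form}
\vdash\phi\leftrightarrow\phi^*.
\end{equation}

\subsection{Free Models}

\begin{definition}
A {\em free model} consists of a set $W$, an arbitrary equivalence relation $\approx_z$ on $W$ for each $z\in V^+$, a set $\mathcal{S}_w\subseteq V$ for each $w\in W$, and a truth value for each letter at each world. Truth of a normal formula, written $w\vDash\theta$, has the classical Boolean clauses, and $w\vDash\B^T_X\theta$ if $u\vDash\theta$ whenever $w\approx_Xu$ and $T\subseteq\mathcal{S}_u$.
\end{definition}
Here $\approx_X$ is the intersection of the relations $\approx_z$ for $z\in X$. In a free model, the relations of flags need not have any connection with trustworthiness. The next lemma restores this connection.

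\begin{lemma}\label{realisation}
Consider a free model, and suppose that it is finite or that all cells are singletons. Then there is a trustworthiness model with the same worlds in which
\begin{enumerate}
\item $w,\varnothing\Vdash\theta$ iff $w\vDash\theta$, for each normal $\theta$ whose subscripts contain no flags,
\item $w,\varnothing\Vdash\phi$ iff $w\vDash\phi^*$, for each formula $\phi$ that $\CC$ fits.
\end{enumerate}
\end{lemma}
\begin{proof}
If there is an infinite cell $C$, then $W$ is finite. So, for each such cell, we can choose a function $e_C:W\to C$ such that $e_C(w)=e_C(u)$ iff $w\approx_{\fl C}u$. Let $\sim_x$ be $\approx_x$ for $x\in V$, and let $\pi(p)=\{(w,U)\mid w\vDash[U]p\}$. Put $\TT_w\setminus A=\mathcal{S}_w\setminus A$ and, for each cell $C$,
$$
\TT_w\cap C=
\begin{cases}
C&\mbox{if }w\vDash\tau_C,\\
\varnothing&\mbox{if }w\nvDash\tau_C\mbox{ and }C\mbox{ is a singleton},\\
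\{e_C(w)\}&\mbox{if }w\nvDash\tau_C\mbox{ and }C\mbox{ is infinite}.
\end{cases}
$$
By Lemma~\ref{tau} and the choice of $\pi$, item~1 holds for letters. It extends to the other formulae by induction, since their superscripts avoid $A$ and their subscripts lie in $V$.

For item~2, let $X$ and $T$ be as in Lemma~\ref{expansion}. The definition of $\TT_u$ gives
\begin{equation}\label{trust match}
T\subseteq\TT_u\quad\mbox{iff}\quad T\setminus A\subseteq\mathcal{S}_u\mbox{ and }u\vDash\sigma_T.
\end{equation}
Let $O$ be the unique outcome with $w\vDash\beta_{X,O}$. We claim that
\begin{equation}\label{relation match}
w\sim_Xu\quad\mbox{iff}\quad w\approx_{X_O}u\mbox{ and }u\vDash\beta_{X,O}.
\end{equation}
Indeed, consider the equality $\TT_w\cap C=\TT_u\cap C$ for a cell $C\in\CC_X$. If $C\in O$, it means that $u\vDash\tau_C$. If $C\notin O$ is a singleton, it means that $u\nvDash\tau_C$. If $C\notin O$ is infinite, it means that $u\nvDash\tau_C$ and $w\approx_{\fl C}u$. This proves~(\ref{relation match}).

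By induction, each subformula of $\phi^\varnothing$, down to the formulae $[U]p$, holds at $w,\varnothing$ iff its rewritten form holds at $w$ in the free model. The step for $\B^T_X$ is given by~(\ref{trust match}) and~(\ref{relation match}). Finally, $\phi$ is equivalent to $\phi^\varnothing$ by Lemma~\ref{static} and soundness.
\end{proof}

\subsection{Finite Models}

Let $\theta$ be a normal formula all of whose modalities have the form $\K_Y$. Let $\Sigma$ be its set of subformulae, and let $m=|\Sigma|$. A {\em type} is a set $s\subseteq\Sigma$ that respects the truth tables of $\neg$ and $\to$ on $\Sigma$ and contains $\psi$ whenever it contains $\K_Y\psi$. We write $s\equiv_Ys'$ if $s$ and $s'$ contain the same formulae $\K_Z\psi$ with $Z\subseteq Y$.

\begin{definition}
A {\em witness} for $\theta$ is a set $S$ of types such that
\begin{enumerate}
\item some type in $S$ contains $\theta$,
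\item if $s\in S$ and $\K_Y\psi\in\Sigma\setminus s$, then $s\equiv_Ys'$ and $\psi\notin s'$ for some $s'\in S$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{witness exists}
If $\theta$ is consistent, then it has a witness.
\end{lemma}
\begin{proof}
Let $S$ consist of the sets $\Gamma\cap\Sigma$, where $\Gamma$ is maximal consistent. These sets are types, and one of them contains $\theta$. Suppose that $\K_Y\psi\in\Sigma\setminus\Gamma$. Since $\K_Y$ is normal, the set $\{\neg\psi\}\cup\{\chi\mid\K_Y\chi\in\Gamma\}$ has a maximal consistent extension $\Delta$. If $Z\subseteq Y$ and $\gamma\in\Gamma$ has the form $\K_Z\chi$ or $\neg\K_Z\chi$, then $\K_Y\gamma\in\Gamma$ by S5 and Monotonicity, so $\gamma\in\Delta$. Hence, $\Gamma\cap\Sigma\equiv_Y\Delta\cap\Sigma$.
\end{proof}

\begin{lemma}\label{sharing}
If $\theta$ has a witness, then $\theta$ is true at a world of a free model with at most $2^{2m^4}$ worlds.
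\end{lemma}
\begin{proof}
Let $S$ be a witness and let $\theta\in s_0\in S$. Each $\equiv_Y$ refines $\equiv_\varnothing$, so we may discard the types that are not $\equiv_\varnothing$-related to $s_0$. Put $q=|S|\le2^m$.

Let $\mathcal{Y}$ be the set of nonempty subscripts in $\Sigma$. Choose a set $N\subseteq V^+$ of size at most $m^2$ that meets $Y\setminus Z$ whenever $Y\in\mathcal{Y}$, $Z\in\mathcal{Y}\cup\{\varnothing\}$, and $Y\nsubseteq Z$. For each $Y\in\mathcal{Y}$, choose $c_Y:S\to\mathbb{Z}_q$ such that $c_Y(s)=c_Y(s')$ iff $s\equiv_Ys'$.

A world is a pair $(s,g)$, where $s\in S$ and $g$ assigns a ``share'' $g(Y,z)\in\mathbb{Z}_q$ to each $Y\in\mathcal{Y}$ and $z\in Y\cap N$, subject to
$$
\sum_{z\in Y\cap N}g(Y,z)=c_Y(s)\qquad\mbox{for each }Y\in\mathcal{Y}.
$$
Every type in $S$ occurs in some world, because each $Y\cap N$ is nonempty. There are at most $q^{1+m^3}\le2^{2m^4}$ worlds. Let $(s,g)\approx_z(s',g')$ if $g(Y,z)=g'(Y,z)$ for every $Y$ for which these values are defined. A letter is true at $(s,g)$ if it belongs to $s$. All sets $\mathcal{S}_w$ are empty.

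\begin{claim}
For $Z\in\mathcal{Y}\cup\{\varnothing\}$, a world $(s,g)$, and a type $s'\in S$, there is a world $(s',g')\approx_Z(s,g)$ iff $s\equiv_Zs'$.
\end{claim}
Suppose that such a world exists. If $Z$ is empty, then $s\equiv_Zs'$ by the choice of $S$. Otherwise, summing the shares for $Z$ gives $c_Z(s)=c_Z(s')$. Conversely, let $s\equiv_Zs'$. For $Y\subseteq Z$, we have $c_Y(s)=c_Y(s')$, and we keep the shares for $Y$ unchanged. For $Y\nsubseteq Z$, we adjust one share $g(Y,z)$ with $z\in(Y\setminus Z)\cap N$ so that the sum becomes $c_Y(s')$. This defines $g'$ and proves the claim.

Now $(s,g)\vDash\psi$ iff $\psi\in s$, by induction on $\psi\in\Sigma$. The Boolean cases are immediate. If $\K_Z\chi\in s$ and $(s,g)\approx_Z(s',g')$, then $\K_Z\chi\in s'$ by the claim, so $\chi\in s'$. If $\K_Z\chi\notin s$, then the definition of a witness and the claim give a world $(s',g')\approx_Z(s,g)$ with $\chi\notin s'$. Therefore, $\theta$ holds at every world of type $s_0$.
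\end{proof}

\subsection{Completeness: Final Step}

\begin{definition}
Let $A$ be the set of variables whose flags occur in a set of formulae $F$. Set $F$ is {\em locally finite} if $\aud(X)$ is finite for every subscript or announced set $X$ in $F$, and $T\cap A$ is finite for every superscript $T$ in $F$.
\end{definition}
Flag-free sets are locally finite, and so are sets that use only finite subsets of $V^+$. Each example in item~1 of Theorem~\ref{noncompact} violates just one of the two conditions. Thus, neither condition can be dropped from the next theorem.

\begin{theorem}[completeness]\label{completeness}
Suppose that $F$ is finite or that $F\cup\{\phi\}$ is locally finite. If $F\nvdash\phi$, then there is a world $w$ of a trustworthiness model such that $w,\varnothing$ satisfies all of $F$ but not $\phi$. If $F$ is finite, the model can be chosen finite.
\end{theorem}
\begin{proof}
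First, let $F$ be finite. Then $\chi=\bigwedge F\wedge\neg\phi$ is consistent. Consider the superscripts of $\chi$ and the sets $\aud(X)$ for its subscripts and announced sets $X$. Let $A$ be the union of these finitely many sets. Partition $A$ according to membership in them, and split each finite part into singletons. The resulting family $\CC$ fits $\chi$. All superscripts of $\chi$ lie in $A$, so $\chi^*$ has only modalities $\K_Y$. Formula $\chi^*$ is consistent by~(\ref{normal form}). By Lemmas~\ref{witness exists} and~\ref{sharing}, it holds in a finite free model. Lemma~\ref{realisation} completes this case.

Next, let $F\cup\{\phi\}$ be locally finite. Let the cells be the singletons of the variables whose flags occur in it. This family fits all these formulae. By~(\ref{normal form}), the set $G=\{f^*\mid f\in F\cup\{\neg\phi\}\}$ is consistent. Its subscripts contain no flags, because no cell is infinite. Replace each letter $\xi$ by a new atomic proposition $p_\xi$, obtaining a flag-free set $G'$. This set is consistent in the system of~\cite{jnz25}, that is, in the flag-free system with axioms 1--9. Indeed, substituting $\xi$ for $p_\xi$ turns a derivation in that system into a derivation in ours.

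By~\cite[Theorem~2]{jnz25}, every set consistent in that system is satisfied at some pair $w_0,U_0$, with $U_0\subseteq V$, of a trustworthiness model. Take such a model for $G'$ and restrict it to the $\sim_{U_0}$-class of $w_0$. Let $\approx_x$ be $\sim_x$ for $x\in V$, let the relations of flags be total, and put $\mathcal{S}_w=\TT_w$. Make $\xi$ true at $w$ iff $(w,U_0)\in\pi(p_\xi)$. Since $G'$ contains no announcements, this free model satisfies $G$ at $w_0$. Lemma~\ref{realisation} completes the proof.
\end{proof}

\section{Completeness of the Infinitary System}\label{infinitary section}

Infinitely many assumptions can constrain every flag of an infinite audit, so the freedom used in Lemma~\ref{realisation} is no longer available. Instead, we grow a tree of worlds in finite stages. When two worlds have to be separated by an audit, the Agreement rule supplies a variable on whose trustworthiness they can still differ.

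Throughout this section, $F$ is a countable set of formulae.

\subsection{Sketches}

\begin{definition}
A {\em sketch} $P$ is a finite tree whose nodes are natural numbers and whose root is $0$. Each node $v$ carries a finite set $\lambda(v)\subseteq\Phi$, and the edge from its parent to a node $c$ carries a set $Y_c\subseteq V^+$. The {\em description} of a node $v$ is
$$
\delta_v=\bigwedge\lambda(v)\wedge\bigwedge_{c\text{ is a child of }v}\neg\K_{Y_c}\neg\delta_c .
$$
The sketch is {\em coherent} if $F\nvdash^\infty\neg\delta_0$.
\end{definition}

An {\em extension} of $P$ is obtained by adding nodes and adding formulae to the sets $\lambda(v)$. Descriptions in an extension provably imply the old ones, so an extension of an incoherent sketch is incoherent. Let $P[v{:}\psi]$ be $P$ with $\psi$ added to $\lambda(v)$.

For a node $v$ in the subtree of a node $a$, define a box $\Pi_{a,v}$ as follows. Let $\Pi_{v,v}$ be $\delta_v\to\ast$. If $a\ne v$ and $c$ is the child of $a$ on the way to $v$, let $\Pi_{a,v}$ be $\delta_a\to\K_{Y_c}\Pi_{c,v}$. The set of formulae that $P$ forces at $v$ is
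$$
\Th_P(v)=\{\psi\mid F\vdash^\infty\Pi_{0,v}(\psi)\}.
$$
Boxes provably distribute over implication and send theorems to theorems. Hence, $\Th_P(v)$ is closed under $\vdash$ and contains $\delta_v$, and so all of $\lambda(v)$. Also, $F\subseteq\Th_P(0)$.

\begin{lemma}\label{one node}
Sketch $P[v{:}\neg\psi]$ is incoherent iff $\psi\in\Th_P(v)$. Consequently, $\Th_P(v)$ can only grow when $P$ is extended, and it is consistent if $P$ is coherent.
\end{lemma}
\begin{proof}
Let $\delta'$ denote descriptions in $P[v{:}\neg\psi]$. For each node $a$ on the path from $v$ to the root,
\begin{equation}\label{description}
\vdash\neg\delta'_a\leftrightarrow\Pi_{a,v}(\psi).
\end{equation}
For $a=v$, this holds because $\delta'_v$ is equivalent to $\delta_v\wedge\neg\psi$. Otherwise, let $c$ be the child of $a$ on the way to $v$. Since $\vdash\delta'_c\to\delta_c$, formula $\delta'_a$ is equivalent to $\delta_a\wedge\neg\K_{Y_c}\neg\delta'_c$. Thus, (\ref{description}) for $a$ follows from~(\ref{description}) for $c$.

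The case $a=0$ is the first claim. Growth follows because extensions inherit incoherence. Consistency follows by taking $\psi=\bot$.
\end{proof}

\begin{lemma}\label{edge}
If $c$ is a child of $v$ and $t\in\aud(Y_c)$, then $\tau_t\in\Th_P(v)$ iff $\tau_t\in\Th_P(c)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{transparency}, formulae $\neg\tau_t\wedge\neg\K_{Y_c}\neg\delta_c$ and $\neg\K_{Y_c}\neg(\delta_c\wedge\neg\tau_t)$ are provably equivalent. Hence, $v$ has provably equivalent descriptions in $P[v{:}\neg\tau_t]$ and $P[c{:}\neg\tau_t]$, and so does the root. Now apply Lemma~\ref{one node}.
\end{proof}

\begin{lemma}\label{two nodes}
Let $a$ be the deepest node whose subtree contains both $u$ and $v$. Let $\rightsquigarrow$ be defined by $\Lambda=\Pi_{a,u}$ and $\Lambda'=\Pi_{a,v}$. Then $P[u{:}\psi][v{:}\neg\chi]$ is incoherent iff $(\psi\rightsquigarrow\chi)\in\Th_P(a)$.
\end{lemma}
\begin{proof}
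The paths from $a$ to $u$ and to $v$ share no edge. So the description of $a$ in $P[u{:}\psi][v{:}\neg\chi]$ is provably equivalent to the conjunction of its descriptions in $P[u{:}\psi]$ and in $P[v{:}\neg\chi]$. By~(\ref{description}), this conjunction is equivalent to $\neg\Lambda(\neg\psi)\wedge\neg\Lambda'(\chi)$, that is, to $\neg(\psi\rightsquigarrow\chi)$. It also implies $\delta_a$. Hence, it is equivalent to the description of $a$ in $P[a{:}\neg(\psi\rightsquigarrow\chi)]$. This sketch coincides with $P[u{:}\psi][v{:}\neg\chi]$ outside the subtree of $a$, so their roots have equivalent descriptions. Now apply Lemma~\ref{one node}.
\end{proof}

\begin{lemma}\label{tasks}
Let $u$ and $v$ be nodes of a coherent sketch $P$. Each of the following tasks can be carried out so that the sketch stays coherent.
\begin{enumerate}
\item[(a)] Given $\psi$, add $\psi$ or $\neg\psi$ to $\lambda(v)$.
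\item[(b)] If $\neg\K_X\psi\in\lambda(v)$, give $v$ a new child $c$ with $Y_c=X$ and $\lambda(c)=\{\neg\psi\}$.
\item[(c)] If $\neg\tau_T\in\lambda(v)$, add $\neg\tau_t$ to $\lambda(v)$ for some $t\in T$.
\item[(d)] If $\K_X\psi\in\lambda(u)$, $\neg\psi\in\lambda(v)$, and each edge on the simple path between $u$ and $v$ carries a superset of $X\cap V$, add $\gamma$ to $\lambda(u)$ and $\neg\gamma$ to $\lambda(v)$ for some $t\in\aud(X)$ and some $\gamma\in\{\tau_t,\neg\tau_t\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Task (a) is possible by Lemma~\ref{one node}, because $\Th_P(v)$ is consistent. Task (b) does not change $\delta_v$ up to provable equivalence. In task (c), consistency gives $\tau_T\notin\Th_P(v)$. By the Aggregation rule for the box $\Pi_{0,v}$, we have $\tau_t\notin\Th_P(v)$ for some $t\in T$, and Lemma~\ref{one node} applies.

For task (d), take $a$, $\Lambda$, and $\Lambda'$ as in Lemma~\ref{two nodes}. Both boxes preserve $X\cap V$. Sketch $P[u{:}\K_X\psi][v{:}\neg\psi]$ is $P$ itself, so $(\K_X\psi\rightsquigarrow\psi)\notin\Th_P(a)$. By the Agreement rule for the box $\Pi_{0,a}$, there are $t\in\aud(X)$ and $\gamma\in\{\tau_t,\neg\tau_t\}$ such that $(\gamma\rightsquigarrow\gamma)\notin\Th_P(a)$. Then $P[u{:}\gamma][v{:}\neg\gamma]$ is coherent by Lemma~\ref{two nodes}.
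\end{proof}

\subsection{Limit Model}

Suppose that $F\nvdash^\infty\phi$. For a formula $f$, let $f^\circ$ be obtained from $f^\varnothing$ by rewriting each $\B^T_X\psi$ as $\K_X(\tau_T\to\psi)$. Then $\vdash f\leftrightarrow f^\circ$ by Lemma~\ref{static} and Relativisation. Let $\Sigma$ now be the set of subformulae of all $f^\circ$ with $f\in F\cup\{\phi\}$, where $[U]p$ and $\tau_T$ are treated as indivisible. This set is countable.

There are countably many tasks of Lemma~\ref{tasks} whose nodes are natural numbers and whose formula ($\psi$ in (a), $\tau_T$ in (c), and $\K_X\psi$ in (b) and (d)) is in $\Sigma$. List them so that each occurs infinitely often. Let $P_0$ consist of the root alone, with $\lambda(0)=\{\neg\phi^\circ\}$. It is coherent. Obtain $P_{n+1}$ from $P_n$ by carrying out the $n$-th task if its nodes exist and its condition holds. Otherwise, put $P_{n+1}=P_n$.

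Let $W$ be the set of nodes of the union of these sketches. From now on, $\lambda(v)$ and $\Th(v)$ denote the unions over all stages at which $v$ is present. By Lemma~\ref{one node}, $\Th(v)$ is consistent and closed under $\vdash$. It contains $\lambda(v)$. By task (a), for each $\psi\in\Sigma$,
\begin{equation}\label{decided}
\psi\in\Th(v)\quad\mbox{iff}\quad\psi\in\lambda(v)\quad\mbox{iff}\quad\neg\psi\notin\lambda(v).
\end{equation}

\begin{definition}
For $x\in V$, let $u\sim_xv$ if $x$ belongs to the set carried by each edge on the simple path between $u$ and $v$. Let $\TT_v=\{t\in V\mid\tau_t\in\Th(v)\}$ and $\pi(p)=\{(v,U)\mid[U]p\in\Th(v)\}$.
\end{definition}
Since $W$ is a tree, each $\sim_x$ is an equivalence relation.

\begin{lemma}\label{truth lemma}
$v,\varnothing\Vdash\psi$ iff $\psi\in\Th(v)$, for each $v\in W$ and each $\psi\in\Sigma$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. The case $[U]p$ holds by definition. The Boolean cases follow from~(\ref{decided}) and the consistency and closure of $\Th(v)$.

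If $\tau_T\in\Th(v)$, then $\tau_t\in\Th(v)$ for all $t\in T$ by Union, so $T\subseteq\TT_v$. Otherwise, $\neg\tau_T\in\lambda(v)$. Task (c) then puts $\neg\tau_t$ into $\lambda(v)$ for some $t\in T$, so $T\nsubseteq\TT_v$. Lemma~\ref{tau} completes this case.

If $\K_X\chi\notin\Th(v)$, then~(\ref{decided}) and task (b) give a child $c$ of $v$ with $Y_c=X$ and $\chi\notin\Th(c)$. We have $v\sim_{X\cap V}c$ by definition, and $\TT_v\cap\aud(X)=\TT_c\cap\aud(X)$ by Lemma~\ref{edge}. Thus, $v\sim_Xc$, and $v,\varnothing\nVdash\K_X\chi$ by the induction hypothesis.

Finally, let $\K_X\chi\in\Th(u)$ and $u\sim_Xv$. Suppose that $v,\varnothing\nVdash\chi$. By the induction hypothesis and~(\ref{decided}), we have $\K_X\chi\in\lambda(u)$ and $\neg\chi\in\lambda(v)$. Since $u\sim_{X\cap V}v$, task (d) is eventually carried out for these nodes. Then some $t\in\aud(X)$ belongs to exactly one of $\TT_u$ and $\TT_v$, which contradicts $u\sim_Xv$.
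\end{proof}

\subsection{Completeness: Final Step}

\begin{theorem}[completeness for countable sets]\label{infinitary completeness}
For any set $V$, any countable set $F\subseteq\Phi$, and any $\phi\in\Phi$, we have $F\vDash\phi$ iff $F\vdash^\infty\phi$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{soundness}. If $F\nvdash^\infty\phi$, consider the limit model. Set $\Th(0)$ contains $f^\circ$ for each $f\in F$, and it does not contain $\phi^\circ$. By Lemma~\ref{truth lemma} and soundness, the pair $0,\varnothing$ satisfies all of $F$ but not $\phi$.
\end{proof}

\section{Complexity of Satisfiability}\label{complexity section}

In this section, there are countably infinitely many variables and atomic propositions, and every set in a formula is finite and listed explicitly. A {\em model of} $\phi$ is a trustworthiness model in which $w,\varnothing\Vdash\phi$ for some world $w$. By Theorems~\ref{soundness} and~\ref{completeness}, every satisfiable formula has a model in this sense.

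The polynomial model checking algorithm of~\cite{jnz25} works unchanged over $V^+$. For satisfiability, audits do make a difference.

\begin{lemma}\label{upper}
For a formula $\phi$ of length $\ell$ with $k$ distinct flags, satisfiability is decidable in time $2^{(\ell\,2^k)^{O(1)}}$. If $\phi$ is satisfiable, it has a model whose number of worlds obeys the same bound. For $\phi\in\Phi^!$, both bounds improve to $2^{\ell^{O(1)}}$.
\end{lemma}
\begin{proof}
Let the cells be the singletons of the variables that occur in $\phi$, directly or through their flags. Then $\phi^*$ has only modalities $\K_Y$. Each belief modality is rewritten as at most $2^k$ conjuncts, each with $O(\ell)$ new subformulae. Thus, $\phi^*$ has $m=O(\ell^22^k)$ distinct subformulae, and we store each of them once. By soundness,~(\ref{normal form}), and Lemmas~\ref{realisation}--\ref{sharing}, formula $\phi$ is satisfiable iff $\phi^*$ has a witness, and in that case it has a model with at most $2^{2m^4}$ worlds.

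To find a witness, start with all types and repeatedly delete a type that violates item~2 of the definition. No member of a witness is ever deleted. So a witness exists iff some surviving type contains $\phi^*$. This takes time polynomial in $2^m$ and $\ell$.

For $\phi\in\Phi^!$, we use another translation $h_U$. It commutes with $\neg$ and $\to$, and
\begin{align*}
h_U(p)&=[U]p,&h_U(\B^T_X\psi)&=\K_{X\cup(U\cap V)}\big(\sigma_{T\cup\aud(U)}\to h_U(\psi)\big),\\
h_U([X]\psi)&=h_{U\cup X}(\psi),&h_U([!T]\psi)&=\sigma_T\to h_{U\cup\fl T}(\psi).
\end{align*}
Suppose that $\aud(U)\subseteq\TT_w$. Then $w\sim_Uu$ iff $w\sim_{U\cap V}u$ and $\aud(U)\subseteq\TT_u$. It follows by induction on $\psi$ that, for all such pairs, $w,U\Vdash\psi$ iff $w,\varnothing\Vdash h_U(\psi)$. Hence, $\phi$ has the same models as $h_\varnothing(\phi)$. The latter is a normal formula of polynomial length, with only modalities $\K_Y$ and no flags in subscripts. We apply the argument above to it, using item~1 of Lemma~\ref{realisation}.
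\end{proof}

For the lower bounds, we use the theorem of Chandra, Kozen, and Stockmeyer~\cite{cks81} that alternating polynomial space is EXPTIME and alternating exponential space is 2EXPTIME. Fix a one-tape alternating machine $M$ in which each non-halting configuration is existential or universal and has two successors, numbered 1 and 2. Consider an input $e$ on which all branches halt and the head, starting at position $0$, stays within positions $0,\dots,2^n-1$, where $2^n\ge|e|+3$.

A configuration is a word $c_0\dots c_{2^n-1}$ over a fixed alphabet $\Delta$, in which the scanned symbol is paired with the state. There are functions $f_1,f_2:\Delta^3\to\Delta$ such that the $j$-th symbol of the $i$-th successor of a reachable non-halting configuration is $f_i(c_{j-1},c_j,c_{j+1})$. Positions are taken modulo $2^n$.

We use the values of only two variables, $x$ and $y$. A {\em block} is a class of $\sim_{x,y}$, and each block will store a configuration. Let $D=\{a_0,\dots,a_{n-1}\}$ be further variables. The {\em address} of a world is the number whose $i$-th bit is 1 iff $a_i$ is trustworthy there.

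A {\em tag} is a tuple $\kappa=(z,d,l,c,r)\in\{x,y\}\times\{1,2\}\times\Delta^3$. Here $z$ is the variable that links a block to its successors, $d$ says which successor the block itself is, and $l,c,r$ are three adjacent symbols. We call $c$ the {\em centre}. For each tag, take one more variable $v_\kappa$, and write $\kappa$ for the formula $\tau_{v_\kappa}$. For a condition $E$, let $\langle E\rangle$ be the disjunction of all tags $(z',d',l',c',r')$ that satisfy $E$.

For $0\le i\le n$, let $D_i=\{a_j\mid i<j<n\}$. Let $\mathit{low}_i$ say that the address bits below $i$ are 1 and, if $i<n$, bit $i$ is 0. Let $\mathit{high}_i$ say the same with 0 and 1 exchanged. For a Boolean combination $\beta$ of formulae $\tau_t$, the formula
$$
\mathsf{Next}\,\beta:=\bigwedge_{i=0}^{n}\big(\mathit{low}_i\to[\fl{D_i}]\K_{x,y}(\mathit{high}_i\to\beta)\big)
$$
says that $\beta$ holds in all worlds of the current block that have the next address. Let $\rho$ be the conjunction of the following formulae, taken over all tags $\kappa=(z,d,l,c,r)$ and all $i\in\{1,2\}$:
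\begin{enumerate}
\item exactly one tag holds, and its centre does not contain a rejecting state,
\item $\neg\mathsf{Next}\,\bot$ and $\kappa\to\mathsf{Next}\langle z'=z,\ d'=d,\ l'=c,\ c'=r\rangle$,
\item $\kappa\to[\fl D]\K_z\big(\langle z'\ne z,\ d'=i\rangle\to\langle c'=f_i(l,c,r)\rangle\big)$,
\item $\kappa\to(\eta_1\wedge\eta_2)$ if $c$ contains a universal state, and $\kappa\to(\eta_1\vee\eta_2)$ if $c$ contains an existential state, where $\eta_i$ is $\neg\K_z\neg\langle z'\ne z,\ d'=i\rangle$.
\end{enumerate}
Let $\iota$ say that the centre is the $j$-th symbol of the initial configuration if the address is $j\le|e|$, and is blank otherwise. The formula $\theta_e=\K_{x,y}\iota\wedge\K_\varnothing\rho$ can be computed in time polynomial in $n+|e|$.

\begin{lemma}\label{lower}
Formula $\theta_e$ has a model iff $M$ accepts $e$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ By item~2, every block contains every address. The same item relates the tags of any two worlds of a block with consecutive addresses. Hence, $z$ and $d$ are constant on the block, and there is a word $c_0\dots c_{2^n-1}$ such that every world of the block with address $j$ has $(l,c,r)=(c_{j-1},c_j,c_{j+1})$. We say that the block {\em stores} this word. By $\K_{x,y}\iota$, some block stores the initial configuration.

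Let a block $H$, with linking variable $z$, store a reachable non-halting configuration. Suppose that $\eta_i$ holds at a world of $H$. Then the $\sim_z$-class that contains $H$ also contains a block $H'$ with $z'\ne z$ and $d'=i$. Apply item~3 at a world of $H$ with address $j$, for each $j$. It shows that $H'$ stores the $i$-th successor. By item~4, applied at the position of the head, both successors of a stored reachable universal configuration are stored, and so is at least one successor of an existential one. By item~1, no stored configuration is rejecting. Induction on the height of the computation tree shows that every stored reachable configuration leads to acceptance.

$(\Leftarrow):$ Take an accepting computation tree, with one child for each existential node and two for each universal node. The worlds are the pairs $(\mu,j)$, where $\mu$ is a node and $j<2^n$. World $(\mu,j)$ has address $j$ and the following tag. Its variable $z$ is $x$ if $\mu$ has even depth, and $y$ otherwise. Its number $d$ says which successor of its parent $\mu$ is, with $d=1$ at the root. Its symbols are those of $\mu$ at positions $j-1$, $j$, and $j+1$.

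In world $(\mu,j)$, give variable $z$ the value $\mu$. Give the other of $x$ and $y$ the parent of $\mu$ as its value, or a new value if $\mu$ is the root. Let $\sim_x$ and $\sim_y$ be equality of values. Then the $\sim_z$-class of $(\mu,j)$ consists of the worlds of $\mu$ and of its children, and the blocks correspond to the nodes. Hence, items 1--4 hold everywhere, and $\iota$ holds throughout the block of the root.
\end{proof}

\begin{theorem}\label{complexity}
For formulae with explicitly listed finite sets, the following hold.
\begin{enumerate}
\item Satisfiability in $\Phi$ is 2EXPTIME-complete. It remains so if flags occur only in announcements and the values of only two variables are used.
\item Satisfiability in $\Phi^!$ and in the flag-free language is EXPTIME-complete.
\item For every $r$, some satisfiable formula of length polynomial in $r$ has no model with fewer than $2^{2^r}$ worlds. Any formula of $\Phi^!$ with the same models has length $2^{\Omega(r)}$.
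\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{upper}. For item~1, apply Lemma~\ref{lower} with $n$ polynomial in $|e|$, writing each $\tau_t$ as $[\fl t]\neg\B^t_\varnothing\bot$.

For item~2, take a machine that uses polynomial space, so that $n=O(\log|e|)$. In $\theta_e$, replace each subformula $[\fl S]\K_Z\beta$ by the equivalent $\bigwedge_\gamma(\gamma\to\K_Z(\gamma\to\beta))$. Here $\gamma$ ranges over the at most $2^n$ conjunctions that fix the bits in $S$. Then replace each $\tau_t$ by its own atomic proposition. The result is flag-free and has polynomial length. The proof of Lemma~\ref{lower} applies to it, with addresses and tags read from these atomic propositions.

For item~3, take a deterministic machine that, on input $e=1^r$, runs a binary counter in space $2^{O(r)}$ and accepts after at least $2^{2^r}$ steps. View it as an existential machine whose two successors coincide. By the proof of Lemma~\ref{lower}, formula $\theta_e$ has a model, and each of its models stores all configurations of the run. These are pairwise distinct, so they need distinct blocks. The last claim follows from the bound on model size for $\Phi^!$ in Lemma~\ref{upper}.
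\end{proof}

\section{Conclusion}

We have axiomatised the announcements of trustworthiness left open in~\cite{jnz25}. Four additional axioms suffice for finite and for locally finite sets of assumptions, and two infinitary rules cover all countable sets. Theorem~\ref{noncompact} shows that, with countably infinitely many variables, no sound calculus whose derivations use countably many assumptions covers all sets. For finite datasets, the two natural kinds of announcement have different costs. Announcing that data is trustworthy leaves satisfiability EXPTIME-complete, while announcing which data is trustworthy makes it 2EXPTIME-complete.

\end{document}
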